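# Convergence of near-optimal controls for degenerate jump diffusions with controlled noise, under a strict Filippov condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon control of a jump diffusion whose drift, diffusion matrix and jump coefficient all depend on the control. The data are bounded, Lipschitz and $C^{1,1}$ in the state, with a mixed Lipschitz condition on the diffusion matrix. The control set is compact, the jumps act invertibly, and Filippov's convexity condition holds with a quadratic gain in the running cost. We assume no ellipticity and no convexity in the state, and the Lévy measure may be infinite. We prove that, for Lebesgue almost every initial state, there is exactly one optimal control. It is adapted to the driving noise and has feedback form. A family of controls is near-optimal if and only if it converges to this control in mean square. Examples show that the quadratic gain, the invertibility of the jumps and the exceptional null set cannot be omitted.

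*Keywords:* Jump diffusion; Near-optimal control; Strong formulation; Controlled diffusion coefficient; Pathwise uniqueness

## 1. Introduction

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\mathbb P)$ satisfy the usual conditions. Suppose that it carries a $d$-dimensional $(\mathcal F_t)$-Brownian motion $B$ and an $(\mathcal F_t)$-Poisson random measure $N$ on $(0,T]\times E$, where $E=\mathbb R^m\setminus\{0\}$. The intensity of $N$ is $dt\,\nu(de)$ for a Lévy measure $\nu$, and $\tilde N$ is the compensated measure. We call such a system a *basis*. The state in $\mathbb R^n$ solves

$$dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dB_t+\int_E r(t,X_{t-},u_t,e)\,\tilde N(dt,de),\qquad X_0=a, \tag{1.1}$$

and the cost to be minimized is

$$J(u)=\mathbb E\Big[\int_0^T f(t,X_t,u_t)\,dt+g(X_T)\Big]. \tag{1.2}$$

Near-optimal controls for this problem were studied by Chighoub and Mezerdi [1], following Zhou's work on diffusions [2]. They give a necessary condition, and a sufficient one under concavity of the Hamiltonian. At zero tolerance their necessary condition becomes that of Tang and Li [3], which Ma, Meng and Tang [4] have shown can fail when jump sizes are controlled. We use neither condition.

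The theory in [1, 2] is motivated by two observations. On a given basis an optimal control need not exist, and near-optimal controls are plentiful. We ask what these controls look like as the tolerance tends to zero. Do they approach one another, so that their limit is an optimal control for the given noise?

Compactness methods do not answer this question. Under Filippov's condition they produce an optimal control on *some* basis, which may use randomness beyond $(B,N)$; see [5, 6], and [7] for relaxed controls of jumps. On a prescribed basis, existence is classical for linear dynamics with convex costs [8, Chapter 2]. For uniformly elliptic diffusions one can use the regularity theory of the Bellman equation [9, 10].

For degenerate nonlinear systems, the results we know concern control of the drift. Fuhrman and Tessitore [11] obtain strong existence when the control acts through the range of $\sigma$. The closest results are those of Cardaliaguet and Souganidis [12] and Lions and Seeger [13]. They give uniqueness of trajectories for almost every initial state when the noise is additive and the feedback drift is one-sided Lipschitz, as happens for quadratic Hamiltonians. If the diffusion matrix is controlled, the feedback depends on *second* derivatives of a value function that is only semiconcave. Cox and Robinson [14] found a problem of this type whose optimal closed-loop equation has no strong solution.

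We answer the question with the control acting on all three coefficients, in any dimension and with any degeneracy. Under (H1)–(H3) below, and for almost every initial state, all near-optimal controls converge to one optimal control, which is adapted to $(B,N)$. Thus, for these states, a strict form of the classical hypothesis for weak existence gives strong existence, uniqueness and stability. To our knowledge, no such result was available for a controlled degenerate diffusion matrix outside the linear-convex case. We do not obtain a rate of convergence.

The main step is to show that two optimal trajectories driven by the same noise cannot separate. At the time of separation we surround each by a small cloud of displaced trajectories. Where the clouds overlap, strict convexity penalizes any disagreement between the controls, as in Mather's shortening lemma [15]. For a controlled diffusion matrix this estimate is exactly critical: it yields a contradiction only if the clouds lose a negligible amount of optimality just after the separation. We prove that they do, provided they are concentrated along the noise directions. The argument is a version, along a single trajectory, of the mechanism behind the Evans–Krylov theorem [9, 10]. Second differences of the value function can only increase on average, while the Bellman equation forbids an instantaneous increase in the noise directions. We also use Krylov's shaking of coefficients [16] and the two-sequence argument of Gyöngy and Krylov [17].

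Section 2 gives the assumptions. Section 3 states the main theorem and reduces it to a uniqueness theorem, which is proved in Section 4. Section 5 contains examples.

## 2. Assumptions and problem formulation

*Notation.* Vectors and matrices carry the Euclidean norm, and $\mathbb B_R$ is the closed ball of radius $R$ about the origin. For a stopping time $\rho$, $\mathbb E_\rho$ and $\mathbb P_\rho$ are conditional on $\mathcal F_\rho$. The letter $G$ denotes a standard Gaussian vector in $\mathbb R^d$, and $\mathbb E_G$ integrates over $G$ only. Constants $C$ may change from line to line.

**Definition 2.1.** Let $U\subset\mathbb R^l$ be nonempty and compact. A *control* is a predictable $U$-valued process on some basis. It is *strong* if it is predictable for the augmented natural filtration of $(B,N)$. Controls that agree $dt\otimes\mathbb P$-a.e. are identified.

We make the following assumptions.

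**(H1)** The functions $b,\sigma,f,g$ are bounded, Lipschitz in all variables and differentiable in $x$, and their $x$-derivatives are Lipschitz in $x$, all with a constant $M$. The function $r$ is Borel, and $r(\cdot,e)$ has the same properties with a constant $\ell(e)$, where $\ell$ is bounded and $\int_E\ell^2d\nu<\infty$. Moreover,

$$|\sigma(t,x,v)-\sigma(t,x,v')-\sigma(t',x',v)+\sigma(t',x',v')|\le M(|t-t'|+|x-x'|)\,|v-v'|. \tag{2.1}$$

**(H2)** The matrix $I+r_x(t,x,v,e)$ is invertible, and its inverse is bounded by $M$.

Put $A=\sigma\sigma^{\top}$. Let $\mu(t,x,v;dz)$ be the image of $\nu$ under $r(t,x,v,\cdot)$, restricted to $z\ne0$. The triple $c=(b,A,\mu)$ determines the generator

$$\mathcal L^v\varphi=b\cdot\nabla\varphi+\tfrac12\operatorname{tr}(AD^2\varphi)+\int\big[\varphi(x+z)-\varphi(x)-\nabla\varphi(x)\cdot z\big]\mu(t,x,v;dz).$$

**(H3)** There is $\kappa>0$ such that, for all $(t,x)$ and $v,v'\in U$, some $w\in U$ satisfies

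$$c(t,x,w)=\tfrac12\big(c(t,x,v)+c(t,x,v')\big),\qquad f(t,x,w)\le\tfrac12\big(f(t,x,v)+f(t,x,v')\big)-\kappa|v-v'|^2 .$$

With $\kappa=0$ this is the midpoint form of Filippov's condition. Assumption (H3) holds whenever $U$ is convex, $c$ is affine in $v$, and $f$ is uniformly strongly convex in $v$.

Let $V(t,x)$ be the infimum of the cost for the problem started at $(t,x)$, over controls predictable for the filtration generated by the increments of $(B,N)$ after $t$. By Lemma 3.2 below, no control on any basis does better.

**Definition 2.2.** A control is *$\varepsilon$-optimal* if $J(u)\le V(0,a)+\varepsilon$, and *optimal* if this holds with $\varepsilon=0$. A family $(u^\varepsilon)$ is *near-optimal* if $J(u^\varepsilon)\to V(0,a)$ as $\varepsilon\to0$. The initial state $a$ is *regular* if, for some $C$,

$$V(0,a+y)+V(0,a-y)-2V(0,a)\ge-C|y|^2\qquad\text{for all }y\in\mathbb R^n. \tag{2.2}$$

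For a given control, let $Y_t$ solve the linearization of (1.1) along $X$, with $Y_0=I$. It is invertible by (H2), and we put $Y_{s,t}=Y_tY_s^{-1}$. The first order adjoint process is

$$\psi_t=\mathbb E_t\Big[Y_{t,T}^{\top}g_x(X_T)+\int_t^TY_{t,s}^{\top}f_x(s,X_s,u_s)\,ds\Big]. \tag{2.3}$$

It is bounded. Finally, for $\theta>0$ put

$$E_\theta=\{\ell>\theta\},\qquad \varpi(\theta)=\int_{E\setminus E_\theta}\ell^2\,d\nu .$$

Then $\nu(E_\theta)<\infty$, and $\varpi(\theta)\to0$ as $\theta\to0$.

## 3. Necessary and sufficient conditions of near optimality

Our main result is the following.

**Theorem 3.1.** *Assume (H1)–(H3). Lebesgue almost every $a\in\mathbb R^n$ is regular. There is a Borel map $\alpha:[0,T]\times\mathbb R^n\to U$ such that the following statements hold for every regular $a$.*

1. *There is a strong optimal control $u^*$. On every basis it is the only optimal control.*
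2. *Its state $X^*$ satisfies $u^*_t=\alpha(t,X^*_{t-})$ for $dt\otimes\mathbb P$-a.e. $(t,\omega)$.*
3. *There is a function $R$, with $R(\varepsilon)\to0$ as $\varepsilon\to0$, such that every $\varepsilon$-optimal control on every basis satisfies*

$$\mathbb E\Big[\int_0^T|u_t-u^*_t|^2dt+\sup_{t\le T}|X_t-X^*_t|^2\Big]\le R(\varepsilon).$$

The proof rests on three lemmas and on Theorem 4.1. The first lemma is standard, and its second part is Krylov's construction [16].

**Lemma 3.2.** *(a) $V$ is bounded. There is $M_1$ such that $V$ is $M_1$-Lipschitz in $t$ and in $x$, and $V(t,\cdot)-M_1|\cdot|^2$ is concave.*

*(b) For each $\delta\in(0,1)$ there is a smooth function $W^\delta$ on $[0,T]\times\mathbb R^n$, with bounded derivatives, such that $|W^\delta-V|\le C\delta$ and*

$$\mathcal G^\delta(t,x,v):=\partial_tW^\delta+\mathcal L^vW^\delta+f(t,x,v)\ge0\qquad\text{for all }(t,x,v).$$

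*(c) For any control on any basis, and any initial time and state, $V(t,X_t)+\int^t f(s,X_s,u_s)\,ds$ is a submartingale. It is a martingale if the control is optimal.*

**Proof.** (a) By Lemma A.1 in the Appendix, the cost of a fixed control is Lipschitz and semiconcave in the initial state, with uniform constants. Both properties pass to the infimum.

Delaying a control on $[t,T]$ by $h$ and cutting it off at $T$ gives a control on $[t+h,T]$, and every control on $[t+h,T]$ arises in this way. After the shift, the two states differ by $O(h)$ in $L^2$. Also $|\mathbb Eg(X_T)-\mathbb Eg(X_{T-h})|\le Ch$, since $g_x$ is bounded and Lipschitz. Hence $V$ is Lipschitz in $t$.

(b) Extend the data to be constant in $t$ outside $[0,T]$. Let $V^\delta$ be the value of the problem with horizon $T+\delta$, controls $(v,s,z)\in U\times[0,\delta]\times\mathbb B_\delta$, and coefficients and running cost evaluated at $(t-s,x+z,v)$. As in (a), $V^\delta$ is Lipschitz and $|V^\delta(t+s,x-z)-V(t,x)|\le C\delta$.

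Start this problem at $(t+s,x-z)$ and use the constant control $(v,s,z)$ for a time $h$. Then continue with almost optimal controls, pasted over a fine countable partition of the state space. This gives

$$V^\delta(t+s,x-z)\le\mathbb E\Big[\int_t^{t+h}f(t',X_{t'},v)\,dt'+V^\delta(t+h+s,X_{t+h}-z)\Big],$$

where $X$ solves (1.1) from $(t,x)$ with control $v$. Let $W^\delta(t,x)$ be the average of the left side against a smooth probability density in $(s,z)$ supported in $(0,\delta)\times\mathbb B_\delta$. Average the inequality, apply Itô's formula, divide by $h$ and let $h\to0$.

(c) Apply Itô's formula to $W^\delta$ and let $\delta\to0$. For an optimal control the submartingale has constant expectation. ∎

**Lemma 3.3.** *For all $(t,x)$ and $v,v'\in U$,*

$$\mathcal G^\delta(t,x,v)+\mathcal G^\delta(t,x,v')\ge2\kappa|v-v'|^2. \tag{3.1}$$

*There are continuous maps $\alpha^\delta:[0,T]\times\mathbb R^n\to U$ such that every $\varepsilon$-optimal control satisfies*

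$$\kappa\,\mathbb E\int_0^T|u_t-\alpha^\delta(t,X_t)|^2dt\le\varepsilon+C\delta. \tag{3.2}$$

*There is a Borel map $\alpha$, independent of $a$, such that every optimal control satisfies $u_t=\alpha(t,X_{t-})$ a.e.*

**Proof.** With $w$ as in (H3),
$$0\le\mathcal G^\delta(w)\le\tfrac12\big(\mathcal G^\delta(v)+\mathcal G^\delta(v')\big)-\kappa|v-v'|^2 .$$
This proves (3.1). It also shows that $\mathcal G^\delta(t,x,\cdot)$ has a unique minimizer $\alpha^\delta(t,x)$. The minimizer is continuous because $\mathcal G^\delta$ is continuous and $U$ is compact.

By (3.1), $\kappa|v-\alpha^\delta|^2\le\mathcal G^\delta(v)$. By Itô's formula, $\mathbb E\int_0^T\mathcal G^\delta(t,X_t,u_t)\,dt\le\varepsilon+C\delta$. This gives (3.2). For $\varepsilon=0$ the bounds (3.2) are summable along $\delta=2^{-j}$. Take $\alpha=\lim_j\alpha^{2^{-j}}$ where the limit exists, and a fixed point of $U$ elsewhere. ∎

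**Lemma 3.4.** *For each $j$, let $u^j,u'^j$ be controls on a common basis, and suppose that both costs tend to $V(0,a)$. Then there are optimal controls $u,u'$ on a common basis such that, along a subsequence,*

$$\mathbb E\int_0^T|u^j_t-u'^j_t|^2dt\longrightarrow\mathbb E\int_0^T|u_t-u'_t|^2dt .$$

**Proof.** For every control, $\mathbb E\sup_t|X_t|^2\le C$ and $\mathbb E|X_{t+h}-X_t|^2\le Ch$. Together with (3.2) and the continuity of $\alpha^\delta$, this gives

$$\lim_{h\to0}\ \sup_j\ \mathbb E\int_0^{T-h}|u^j_{t+h}-u^j_t|^2dt=0,$$

and likewise for $u'^j$. Divide $[0,T]$ into $q$ equal intervals. On each interval let $P_qu$ be the mean of $u$ over the preceding one, with a fixed value on the first. Then $\sup_j\mathbb E\int|u^j-P_qu^j|^2dt\to0$ as $q\to\infty$. For fixed $q$, the $P_qu^j$ lie in a bounded subset of a finite dimensional space. Hence the laws of $u^j$, and those of $u'^j$, are tight in $L^2(0,T;U)$.

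Pass to a subsequence along which $(B^j,N^j,u^j,u'^j)$ converges in law to some $(B,N,u,u')$. The law of the noise does not depend on $j$. Expectations therefore converge for all bounded functions that are measurable in the noise and continuous in the controls [18]. In particular, the increments of $(B,N)$ after $t$ are independent of the past of $(B,N,u,u')$. The usual augmentation of the filtration of these four processes is thus a basis, on which $u,u'$ have predictable versions.

Extend the data to bounded Lipschitz functions of $v\in\mathbb R^l$. Let $\Phi_q(B,N,u)$ be the pathwise cost of the $q$-step Euler scheme driven by $P_qu$. By Kolmogorov's criterion, the one-step jump integrals have versions continuous in $(x,v)$. So $\Phi_q$ is bounded, measurable in the noise and continuous in $u$. By Gronwall's lemma, $\mathbb E\Phi_q$ approximates $J$ as $q\to\infty$, uniformly over the controls $u^j,u'^j,u,u'$. It follows that $J(u)=J(u')=V(0,a)$. The convergence in the statement follows from convergence in law. ∎

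**Proof of Theorem 3.1.** By Lemma 3.2(a) and Alexandrov's theorem, $V(0,\cdot)$ is twice differentiable almost everywhere. Since $V$ is bounded, (2.2) holds at every such point.

Let $a$ be regular. Theorem 4.1 below says that two optimal controls on a common basis coincide. By Lemma 3.4, the supremum of $\mathbb E\int|u-u'|^2dt$ over all pairs of $\varepsilon$-optimal controls on a common basis therefore tends to zero with $\varepsilon$.

In particular, a minimizing sequence of strong controls is Cauchy in $L^2(dt\otimes\mathbb P)$. Its limit $u^*$ is strong, and it is optimal by (A.4). Being a functional of $(B,N)$, it is defined on every basis. Statements 1 and 3 follow, using (A.4) for the states. Statement 2 is contained in Lemma 3.3. ∎

**Corollary 3.5.** *Assume (H1)–(H3), let $a$ be regular, and fix a basis. A family $(u^\varepsilon)$ is near-optimal if and only if $u^\varepsilon\to u^*$ in $L^2(dt\otimes\mathbb P)$. If $J^\varepsilon$ are functionals with $\sup_u|J^\varepsilon(u)-J(u)|\to0$, then any $\varepsilon$-minimizers of $J^\varepsilon$ converge to $u^*$.*

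**Proof.** Necessity is Theorem 3.1, and sufficiency follows from (A.4). The $\varepsilon$-minimizers of $J^\varepsilon$ are near-optimal for $J$. ∎

The last assertion applies to perturbed costs such as those of [1, Example 5.2], whenever the unperturbed problem satisfies our assumptions.

## 4. Uniqueness of optimal controls

**Theorem 4.1.** *Assume (H1)–(H3), and let $a$ be regular. Any two optimal controls on the same basis coincide.*

Throughout this section $a$ is regular, $(X,u)$ is an optimal pair, and $T_1<T_2<T$ are fixed. The parameters $h$ and $\theta^2$ are smaller than $\min(1,T-T_2)$. Constants may depend on $a$, but not on $h$, $\delta$ or the stopping times involved.

Put $M_0=M_1+1$ and

$$\Psi^h(t,x,y)=M_0(1+|y|^2)-\frac{V(t+h,x+\sqrt h\,y)+V(t+h,x-\sqrt h\,y)-2V(t,x)}{2h}.$$

By Lemma 3.2(a), $\Psi^h$ is convex in $y$ and $\Psi^h\ge1+|y|^2$. This quotient takes the place of a second order adjoint process.

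For a stopping time $\rho$, let $Z^{h,y}$ be the solution of (1.1) after $\rho$ that starts from $X_\rho+y$, uses the same control and noise, and has its coefficients evaluated at time $t+h$.

**Lemma 4.2.** *Let $\rho\le\rho'\le T_2$ be stopping times with $\rho'-\rho\le s$. Let $y$ be $\mathcal F_\rho$-measurable, and put $Z^\pm=Z^{h,\pm\sqrt hy}$. Then*

$$\begin{aligned}\frac1{2h}\sum_\pm\mathbb E_\rho\int_\rho^{\rho'}\mathcal G^\delta(t+h,Z^\pm_t,u_t)\,dt&+\mathbb E_\rho\Psi^h(\rho',X_{\rho'},Y_{\rho,\rho'}y)\\&\le(1+C\sqrt s)\,\Psi^h(\rho,X_\rho,y)+\frac{C\delta}h .\end{aligned} \tag{4.1}$$

**Proof.** By Itô's formula, up to an error $C\delta$,

$$\mathbb E_\rho\int_\rho^{\rho'}\mathcal G^\delta(t+h,Z^\pm_t,u_t)\,dt=\mathbb E_\rho\Big[V(\rho'+h,Z^\pm_{\rho'})-V(\rho+h,Z^\pm_\rho)+\int_\rho^{\rho'}f(t+h,Z_t^\pm,u_t)\,dt\Big].$$

Average over the sign and subtract the martingale identity for $X$ from Lemma 3.2(c). By (A.2), replacing $Z^\pm_t$ by $X_t\pm\sqrt h\,Y_{\rho,t}y$ costs at most $C\sqrt s\,h(1+|y|^2)$.

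In the running cost the terms linear in $y$ cancel, leaving at most $Csh(1+|y|^2)$. Finally, $\mathbb E_\rho|Y_{\rho,\rho'}y|^2\le(1+C\sqrt s)|y|^2$ by (A.1). Divide by $h$ and absorb the errors using $1+|y|^2\le\Psi^h$. ∎

Define

$$\hat\Psi^h_t(z)=\Psi^h(t,X_t,Y_tz),\qquad K^h_t=\int_{\mathbb R^n}\hat\Psi^h_t(z)e^{-|z|}dz .$$

Drop the first term in (4.1) and let $\delta\to0$. This gives

$$\mathbb E_\rho\hat\Psi^h_{\rho'}(z)\le(1+C\sqrt s)\,\hat\Psi^h_\rho(z),\qquad \mathbb E_\rho K^h_{\rho'}\le(1+C\sqrt s)\,K^h_\rho . \tag{4.2}$$

By (2.2), $\hat\Psi_0^h(z)\le C(1+|z|^2)$. This is the only use of the regularity of $a$. Hence, for every stopping time $\rho\le T_2$,

$$\mathbb E\hat\Psi^h_\rho(z)\le C(1+|z|^2),\qquad \mathbb EK^h_\rho\le C,\qquad \hat\Psi^h_\rho(z)\le Ce^{|z|}K^h_\rho . \tag{4.3}$$

The last bound holds because a convex function at $z$ is at most its mean over $z+\mathbb B_1$.

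Next we define the part of the Hamiltonian that does not involve the Brownian motion. Put

$$\chi(t,x,\varrho)=\sup_{|y|\le\varrho}\big[2V(t,x)-V(t,x+y)-V(t,x-y)+2M_1|y|^2\big].$$

For any supergradient $p$ of $V(t,\cdot)$ at $x$, and $|y|\le\varrho$,

$$0\le V(t,x)+p\cdot y+M_1|y|^2-V(t,x+y)\le\chi(t,x,\varrho). \tag{4.4}$$

Call $(t,x)$ *good* if $V(t,\cdot)$ is differentiable at $x$ and $\int_{E\setminus E_\theta}\chi(t,x,\ell(e))\,\nu(de)<\infty$ for some $\theta>0$. At a good point put $p=\nabla V(t,x)$ and

$$H(t,x,v)=f+p\cdot b+\int_E\big[V(t,x+r)-V(t,x)-p\cdot r\big]\nu(de).$$

Let $H_\theta$ be the same expression with the integral restricted to $E_\theta$. By (4.4), the integral converges absolutely and $H_\theta\to H$ uniformly in $v$. So $H(t,x,\cdot)$ is continuous, and $H-f$ is linear in $(b,\mu)$.

**Lemma 4.3.** *For each stopping time $\rho\le T_2$, the point $(\rho,X_\rho)$ is a.s. good. As $\theta\to0$, $\sup_v|H-H_\theta|(\rho,X_\rho,v)\to0$ in probability, uniformly in $\rho$. For each stopping time $\tau\le T_1$,*

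$$\sup_v|H(\tau+s,X_{\tau+s},v)-H(\tau,X_\tau,v)|\to0\quad\text{in probability as }s\downarrow0. \tag{4.5}$$

**Proof.** Since $V$ is Lipschitz in $t$, (4.3) gives

$$\chi(\rho,X_\rho,\varrho)\le2\varrho^2\sup_{|y|\le1}\Psi^{\varrho^2}(\rho,X_\rho,y)\le C\varrho^2e^{|Y_\rho^{-1}|}K_\rho^{\varrho^2}.$$

By Fatou's lemma, $\liminf_{\varrho\to0}\chi/\varrho^2<\infty$ a.s. Two supergradients $p,p'$ satisfy $|p-p'|\varrho\le\chi$ by (4.4). So the supergradient is unique, and $V(\rho,\cdot)$ is differentiable at $X_\rho$. Moreover,

$$\mathbb E\Big[e^{-|Y_\rho^{-1}|}\int_{E\setminus E_\theta}\chi(\rho,X_\rho,\ell(e))\,\nu(de)\Big]\le C\varpi(\theta).$$

As $\sup_t|Y_t^{-1}|<\infty$ a.s., the first two assertions follow.

By uniform semiconcavity, supergradients at $(t',x')$ converge to $\nabla V(t,x)$ whenever $(t',x')\to(t,x)$ and this gradient exists. Hence (4.5) holds for each $H_\theta$, by right continuity of $X$. The uniform approximation gives it for $H$. ∎

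The Brownian part of the Hamiltonian is represented by

$$\begin{aligned}D^h(t,x,v)&=\frac{\mathbb E_GV\big(t+h,x+\sqrt h\,\sigma(t,x,v)G\big)-V(t,x)}h\\&=M_0\big(1+\operatorname{tr}A(t,x,v)\big)-\mathbb E_G\Psi^h\big(t,x,\sigma(t,x,v)G\big).\end{aligned}$$

The next lemma gives the two halves of the Bellman equation.

**Lemma 4.4.** *(a) At every good point with $t<T$, $\liminf_{h\to0}(D^h+H)(t,x,v)\ge0$ for all $v\in U$.*

*(b) As $h\to0$, $(D^h+H)^+(t,X_t,u_t)\to0$ in $dt\otimes\mathbb P$-measure on $[0,T_2]\times\Omega$.*

**Proof.** Fix $\theta$. Freeze the coefficients at $(t,x,v)$ and put

$$\zeta=\sigma\,(B_{t+h}-B_t),\qquad \Sigma=\int_t^{t+h}\!\!\int_{E\setminus E_\theta}r\,d\tilde N,\qquad \Pi=\int_t^{t+h}\!\!\int_{E_\theta}r\,dN,\qquad b_\theta=b-\int_{E_\theta}r\,d\nu .$$

The variables $\zeta,\Sigma,\Pi$ are independent. Conditioning on the number of jumps in $\Pi$ gives, uniformly in $(t,x,v)$,

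$$\mathbb EV(t+h,x+\zeta+\Pi)=V(t,x)+hD^h+h\int_{E_\theta}\big[V(t,x+r)-V(t,x)\big]d\nu+O(h^{3/2}). \tag{4.6}$$

(a) The solution from $(t,x)$ with constant control $v$ has the form $x+\zeta+\Sigma+\Pi+\Delta$ at time $t+h$, where $\|\Delta\|_{L^2}=O(h)$ and $\mathbb E\Delta=hb_\theta+O(h^{3/2})$. Let $p_h$ be a measurable choice of supergradient of $V(t+h,\cdot)$ at $x+\zeta+\Sigma+\Pi$. It is bounded and tends to $p=\nabla V(t,x)$ in probability, so $\mathbb E[p_h\cdot\Delta]=hp\cdot b_\theta+o(h)$.

Use Lemma 3.2(c), and then semiconcavity, first to remove $\Delta$ and then to remove the independent centred variable $\Sigma$. We obtain

$$V(t,x)\le hf+hp\cdot b_\theta+M_1h\varpi(\theta)+\mathbb EV(t+h,x+\zeta+\Pi)+o(h).$$

By (4.6), $\liminf(D^h+H_\theta)\ge-M_1\varpi(\theta)$. Let $\theta\to0$.

(b) We need two facts about $\psi$. First, Lemma 3.2(c) and (A.2), applied to the control $u$ restarted from $X_t+y$, give

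$$V(t,X_t+y)\le V(t,X_t)+\psi_t\cdot y+C|y|^2\quad\text{for all }y,\text{ a.s.} \tag{4.7}$$

In particular $\psi_t=\nabla V(t,X_t)$ a.s. for $t\le T_2$.

Second, put $\delta\psi=\psi_{t+h}-\psi_t$. From (2.3), $\psi_t=\mathbb E_t[Y_{t,t+h}^\top\psi_{t+h}]+O(h)$. Since $\mathbb E_tY_{t,t+h}=I+O(h)$, (A.1) yields
$$|\mathbb E_t\delta\psi|\le Ch+C\big(h\,\mathbb E_t|\delta\psi|^2\big)^{1/2}.$$
Insert this in the identity $\mathbb E|\delta\psi|^2=\mathbb E|\psi_{t+h}|^2-\mathbb E|\psi_t|^2-2\mathbb E[\psi_t\cdot\mathbb E_t\delta\psi]$, apply Young's inequality and integrate in $t$. Since $\psi$ is bounded,

$$\int_0^{T_2}\mathbb E|\psi_{t+h}-\psi_t|^2dt\le Ch. \tag{4.8}$$

Now freeze the coefficients at $(t,X_t,u_t)$ and put $\Delta=X_t+\zeta+\Pi-X_{t+h}$. By continuity of translations in $L^2$, we have $h^{-1}\mathbb E_t\Delta\to-b_\theta$ in $L^1(dt\otimes\mathbb P)$, and

$$\limsup_{h\to0}h^{-1}\int_0^{T_2}\mathbb E|\Delta|^2dt\le T\varpi(\theta).$$

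Apply (4.7) at time $t+h$ with $y=\Delta$, and take $\mathbb E_t$. Using (4.6) and the martingale identity of Lemma 3.2(c), we get

$$(D^h+H_\theta)(t,X_t,u_t)\le h^{-1}\mathbb E_t\big[|\delta\psi||\Delta|+C|\Delta|^2\big]+o(1),$$

where $o(1)$ is in $L^1(dt\otimes\mathbb P)$. By (4.8),
$$\limsup_{h\to0}\mathbb E\int_0^{T_2}(D^h+H_\theta)^+dt\le C\sqrt{\varpi(\theta)}.$$
Let $\theta\to0$ and use Lemma 4.3. ∎

Let $\mathcal R(t,x)$ be the linear span of the ranges of the matrices $\sigma(t,x,v)$, $v\in U$. The next lemma is the central step. It says that, in these directions, $\Psi^h$ has no instantaneous drop after a stopping time.

**Lemma 4.5.** *Let $\tau\le T_1$ be a stopping time. There are deterministic sequences $h_j\downarrow0$ and $s_k\downarrow0$, and random finite convex functions $\Psi,\Psi_k,\Psi_+\ge0$ on $\mathbb R^n$, with the following properties. Put $\tau_k=\tau+s_k$. Almost surely, locally uniformly in $y$,*

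$$\frac1L\sum_{j\le L}\Psi^{h_j}(\tau,X_\tau,y)\to\Psi(y),\qquad \frac1L\sum_{j\le L}\Psi^{h_j}(\tau_k,X_{\tau_k},Y_{\tau,\tau_k}y)\to\Psi_k(y)$$

*as $L\to\infty$, and $\Psi_k(y)\to\Psi_+(y)$ as $k\to\infty$. The functions $\Psi,\Psi_+$ are $\mathcal F_\tau$-measurable, and*

$$\Psi_+=\Psi\quad\text{on }\mathcal R(\tau,X_\tau),\ \text{a.s.} \tag{4.9}$$

*The same sequences can be used for two optimal pairs on a common basis.*

**Proof.** *Step 1: the limits.* Choose $h_j$ so that the convergence in Lemma 4.4(b) holds almost everywhere. By Fubini's theorem, for a.e. small $s$ it holds a.s. at time $\tau+s$. Among such $s$, choose a decreasing sequence $s_k\le4^{-k}$ along which (4.5) holds a.s. Put $\tau_\infty=\tau$.

By (4.3), Lemma A.2 and a diagonal argument, we may thin $(h_j)$ so that the Cesàro means of $K^{h_j}_{\tau_k}$ and of $\hat\Psi^{h_j}_{\tau_k}(z)$ converge a.s., for all $z\in\mathbb Q^n$ and $1\le k\le\infty$. These choices can be made for two optimal pairs at once. By convexity the convergence is locally uniform in $z$. Denote the limits by $K_k$ and $\hat\Psi_k$.

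Conditional Fatou and (4.2) give

$$\mathbb E_{\tau_{k'}}\hat\Psi_k(z)\le(1+C\sqrt{s_k})\,\hat\Psi_{k'}(z),\qquad k<k'\le\infty,$$

and the same inequality for $K_k$. After multiplication by $\prod_{i\ge k}(1+C\sqrt{s_i})^{-1}$, both sequences are nonnegative reversed supermartingales with bounded expectations. Hence $K_k$ converges a.s., and $\hat\Psi_k$ converges a.s., locally uniformly, to a convex function $\hat\Psi_+$. This limit is $\mathcal F_\tau$-measurable because the filtration is right continuous. Conditional Fatou gives $\hat\Psi_+\le\hat\Psi_\infty$.

Define $\Psi,\Psi_k,\Psi_+$ by composing $\hat\Psi_\infty,\hat\Psi_k,\hat\Psi_+$ with $Y_\tau^{-1}$. Then $\Psi_+\le\Psi$. By the last bound in (4.3), all the limits above commute with integration against Gaussian measures.

*Step 2: equality on the range of one matrix.* Fix $\omega$ outside a null set, and omit the argument $(\tau,X_\tau)$. Put

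$$\gamma(v)=M_0\big(1+\operatorname{tr}A(v)\big)-\mathbb E_G\Psi(\sigma(v)G)+H(v),$$

and define $\gamma_+$ in the same way with $\Psi_+$. By Lemma 4.4(a), $0\le\gamma\le\gamma_+$ on $U$.

Write $\sigma_k=\sigma(\tau_k,X_{\tau_k},u_{\tau_k})$. The choice of $s_k$ gives

$$M_0(1+|\sigma_k|^2)-\mathbb E_G\Psi_k\big(Y_{\tau,\tau_k}^{-1}\sigma_kG\big)+H(\tau_k,X_{\tau_k},u_{\tau_k})\le0 .$$

Let $v^*$ be a limit point of $(u_{\tau_k})$. Since $X_{\tau_k}\to X_\tau$ and $Y_{\tau,\tau_k}\to I$, (4.5) yields $\gamma_+(v^*)\le0$. Therefore $\gamma(v^*)=\gamma_+(v^*)=0$.

The continuous nonnegative function $\Psi-\Psi_+$ thus has zero mean under the law of $\sigma(v^*)G$. So it vanishes on the range of $\sigma(v^*)$.

*Step 3: this range is all of $\mathcal R$.* Otherwise there are $w_0\in U$ and a unit vector $z$ with $\sigma(v^*)^\top z=0$ and $\beta:=|\sigma(w_0)^\top z|^2>0$. Let $w_{i+1}$ be the point that (H3) associates with $v^*$ and $w_i$. Then

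$$c(w_i)=(1-2^{-i})\,c(v^*)+2^{-i}c(w_0),$$

and consequently $M^2|w_i-v^*|^2\ge|\sigma(w_i)^\top z|^2=2^{-i}\beta$. For $F_i=f(w_i)-f(v^*)$, (H3) gives

$$2^{i+1}F_{i+1}\le2^iF_i-2\kappa\beta/M^2 .$$

Hence $2^iF_i\to-\infty$.

We now bound the other terms of $\gamma(w_i)-\gamma(v^*)$. The terms $\operatorname{tr}A$ and $H-f$ are linear in $c$, so they change by $O(2^{-i})$. The vector $\sigma(w_i)G$ has the law of $\sqrt{1-2^{-i}}\,\sigma(v^*)G$ plus an independent centred Gaussian vector. By Jensen's inequality,

$$\mathbb E_G\Psi(\sigma(w_i)G)\ge\mathbb E_G\Psi\big(\sqrt{1-2^{-i}}\,\sigma(v^*)G\big)\ge\mathbb E_G\Psi(\sigma(v^*)G)-O(2^{-i}).$$

The last step holds because $\lambda\mapsto\mathbb E_G\Psi(\lambda\sigma(v^*)G)$ is finite and convex on $\mathbb R$, hence locally Lipschitz. It follows that $\gamma(w_i)\le F_i+O(2^{-i})<0$ for large $i$. This contradicts $\gamma\ge0$ and proves (4.9). ∎

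**Proof of Theorem 4.1.** Let $(X,u)$ and $(X',u')$ be optimal pairs on one basis. Put $\xi=X-X'$ and $\tau_0=\inf\{t:\xi_t\ne0\}\wedge T$. By Lemma 3.3, $u=u'$ a.e. on $[0,\tau_0]$. The integrands in (1.1) therefore agree up to $\tau_0$, and $\xi_{\tau_0}=0$. It suffices to show that $\tau_0=T$ a.s.

Suppose that $\Omega_0=\{\tau_0<T_1\}$ has positive probability for some $T_1<T$. Put $\tau=\tau_0\wedge T_1$, and apply Lemma 4.5 to both pairs. Primes will refer to the second pair.

Fix $\eta\in(0,1)$. Let $P$ be the orthogonal projection onto $\mathcal R(\tau,X_\tau)$, which is $\mathcal F_\tau$-measurable. Put

$$S=P+\eta(I-P),\qquad \hat\xi=h^{-1/2}S^{-1}\xi .$$

Fix $s=s_k\le\eta$ and $h=h_j$. Below, $C$ does not depend on $\eta$, while $C_\eta$ may. Neither depends on $h$ or $s$.

*Step 1: the clouds.* For $z\in\mathbb B_3$ and $t\ge\tau$, define $F_t(z)$ by

$$Z_t^{h,\sqrt hSz}=X_t+\sqrt h\,S\,F_t(z),$$

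where $Z$ starts at $\tau$. Define $F'_t$ in the same way from $(X',u')$.

Let $\rho_1$ be the first time after $\tau$ at which $|\hat\xi_t|\ge1$. Let $\rho_2$ be the first time after $\tau$ at which $|X_t-X_\tau|>\eta$, or

$$\sup_{z\in\mathbb B_3}\big(|F_t(z)-z|+|\nabla F_t(z)-I|\big)>\tfrac12,$$

or the same inequality holds for $F'_t$. Lemma A.1 with an exponent $p>\max(n,2)$, Kolmogorov's criterion and Markov's inequality give

$$\mathbb P_\tau(\rho_2\le\tau+s)\le C_\eta s. \tag{4.10}$$

Put $\rho=\rho_1\wedge\rho_2\wedge(\tau+s)$ and $\mathcal E=h^{-1}\mathbb E_\tau\int_\tau^\rho|u_t-u'_t|^2dt$.

*Step 2: separation requires a disagreement of the controls.* Let $\delta b,\delta\sigma,\delta r$ be the differences of the coefficients along the two pairs. For $\tau<t<\rho$ we have $|\xi_t|\le\sqrt h$.

The columns of $\sigma(\tau,X_\tau,u_t)-\sigma(\tau,X_\tau,u'_t)$ lie in $\mathcal R(\tau,X_\tau)$, where $S^{-1}$ is the identity. By (2.1), moving from $(\tau,X_\tau)$ to $(t,X_t)$ changes this matrix by at most $2M\eta|u_t-u'_t|$. Hence

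$$|S^{-1}\delta\sigma|\le C|u_t-u_t'|+C_\eta\sqrt h .$$

Choose $\theta$ with $\varpi(\theta)\le\eta^2$. Then

$$\int_{E\setminus E_\theta}|S^{-1}\delta r|^2d\nu\le C\big(|u_t-u'_t|^2+h\big),$$

$$h^{-1/2}\Big(|S^{-1}\delta b|+\int_{E_\theta}|S^{-1}\delta r|\,d\nu\Big)\le C_\eta\big(1+h^{-1/2}|u_t-u'_t|\big)\le C_\eta+h^{-1}|u_t-u'_t|^2 .$$

Take a smooth $\varphi:\mathbb R^n\to[0,1]$ with $\varphi(0)=0$ and $\varphi(y)=1$ for $|y|\ge1$. Apply Itô's formula to $\varphi(\hat\xi_t)$ on $[\tau,\rho]$. Estimate the jumps with marks in $E_\theta$ to first order and the others to second order. This gives $\mathbb E_\tau\varphi(\hat\xi_\rho)\le C_\eta s+C\mathcal E$. Since $|\hat\xi|\ge h^{-1/2}|\xi|$, (4.10) yields

$$\mathbb P_\tau\Big(\sup_{\tau\le t\le\tau+s}|\xi_t|>\sqrt h\Big)\le C_\eta s+C\mathcal E. \tag{4.11}$$

*Step 3: disagreement makes the clouds lose optimality.* Let $\tau<t<\rho$. By the contraction principle, $F_t(\mathbb B_3)$ and $F'_t(\mathbb B_3)$ contain $\mathbb B_2$. The second cloud is $X_t+\sqrt hS\big(F'_t(z)-\hat\xi_t\big)$, and $|\hat\xi_t|<1$. So both clouds cover $X_t+\sqrt hS\,\mathbb B_1$.

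The maps $F_t,F'_t$ are $\frac32$-Lipschitz and $\mathcal G^\delta\ge0$. A change of variables and (3.1) therefore give

$$\int_{\mathbb B_3}\Big[\mathcal G^\delta\big(t+h,Z_t^{h,\sqrt hSz},u_t\big)+\mathcal G^\delta\big(t+h,Z_t'^{\,h,\sqrt hSz},u'_t\big)\Big]dz\ge2\kappa\big(\tfrac23\big)^n|\mathbb B_1|\,|u_t-u'_t|^2 .$$

Apply Lemma 4.2 to both pairs on $[\tau,\tau_k]$ with $y=Sz$. Integrate over $z\in\mathbb B_3$ and let $\delta\to0$. We obtain $\mathcal E\le C(\Lambda+\Lambda')$, where

$$\Lambda=\int_{\mathbb B_3}\Big[(1+C\sqrt{s_k})\,\Psi^h(\tau,X_\tau,Sz)-\mathbb E_\tau\Psi^h(\tau_k,X_{\tau_k},Y_{\tau,\tau_k}Sz)\Big]dz$$

and $\Lambda'$ is its analogue for the second pair.

*Step 4: conclusion.* On $\Omega_0$ we have $\sup_{[\tau,\tau_k]}|\xi|>0$. So the left side of (4.11) tends to $1$ on $\Omega_0$ as $j\to\infty$.

Insert the bound of Step 3 in (4.11) and take Cesàro means over $j$. Let $L\to\infty$ and then $k\to\infty$, using Lemma 4.5 and conditional Fatou each time. Since $\Psi_+$ and $\Psi'_+$ are $\mathcal F_\tau$-measurable, we find

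$$1\le C\int_{\mathbb B_3}\big[(\Psi-\Psi_+)+(\Psi'-\Psi'_+)\big]\big(Pz+\eta(I-P)z\big)\,dz\qquad\text{a.s. on }\Omega_0 .$$

Here $C$ is independent of $\eta$, and the four functions are continuous. Let $\eta\to0$ along a sequence. Because $X_\tau=X'_\tau$, (4.9) applies to both pairs with the same subspace, and the right side tends to $0$. This contradiction proves the theorem. ∎

## 5. Examples

The first example illustrates the scope of Theorem 3.1. The other two concern its hypotheses.

**Example 5.1 (control of drift, covariance and jump intensity).** Let $v=(v_0,Q,\lambda)$ range over the product of a compact convex subset of a Euclidean space, a compact convex set of positive definite $d\times d$ matrices, and a compact interval in $(0,\infty)$. Let $\nu(de)=e^{-1-\beta}\mathbf 1_{\{e>0\}}de$ with $\beta\in(0,2)$. Take

$$b=b_0(t,x)+b_1(t,x)v_0,\qquad \sigma=\sigma_0(t,x)Q^{1/2},\qquad r=r_0(t,x)\tanh(\lambda^{1/\beta}e).$$

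Suppose that $b_0,b_1,\sigma_0,r_0,f,g$ are bounded with bounded derivatives up to order two, that $|\partial_xr_0|\le\frac12$, and that $f$ is uniformly strongly convex in $v$.

The map $e\mapsto\lambda^{1/\beta}e$ sends $\nu$ to $\lambda\nu$, so $c$ is affine in $v$. Thus (H1)–(H3) hold, with $\ell(e)$ a multiple of $1\wedge|e|$. The rank of $\sigma_0$ may vary arbitrarily, and $f,g$ need not be convex in $x$. The Bellman equation is fully nonlinear, nonlocal and degenerate. Nevertheless, for almost every initial state, every minimizing sequence converges to the unique strong optimal control.

**Example 5.2 (Filippov's condition alone is not enough).** Let $n=d=2$ and $\nu=0$, and let $U$ be the unit circle. Consider

$$dX^1_t=u^1_t\,dB^1_t+u^2_t\,dB^2_t,\qquad dX^2_t=dB^1_t,\qquad J(u)=-\mathbb E\int_0^Tu^1_t\tanh X^1_t\,dt .$$

Both $A$ and $f$ are affine in $v^1\in[-1,1]$. So (H1) and (H2) hold, and (H3) holds with $\kappa=0$.

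For every control, $X^1$ is a Brownian motion started at $a^1$. Hence $J(u)\ge-\mathbb E\int_0^T|\tanh X^1_t|\,dt$, and this bound does not depend on $u$. It is approached by smooth $U$-valued feedbacks equal to $(\operatorname{sgn}x^1,0)$ outside a small interval.

An optimal control must therefore give Tanaka's equation $dX^1=\operatorname{sgn}(X^1)\,dB^1$. Then $B^1$ is a functional of $|X^1|$, and $B^2$ is independent of $X^1$. If the control were strong, $X^1$ would be a functional of $|X^1|$. This is false, since $X^1$ hits zero before $T$ with positive probability. So there is no strong optimal control for *any* initial state.

**Example 5.3 (collapsing jumps, and the exceptional set).** Let $n=1$, $T=1$ and $U=[-1,1]$, and let $N_t$ be a Poisson process of unit rate. Let $\phi$ be a smooth compactly supported function with $\phi(x)=x$ on $[-2,2]$. Consider

$$dX_t=u_t\,dt-\phi(X_{t-})\,dN_t,\qquad J(u)=\mathbb E\Big[\tfrac12\int_0^1u_t^2\,dt+20\cos X_1\Big].$$

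Assumptions (H1) and (H3) hold, but (H2) fails. For $|a|\le1$ the state stays in $[-2,2]$, and every jump resets it to $0$.

Reversing the sign of a control after the first jump does not change its cost. A unique optimal control would therefore vanish after that jump. However, from $(t,0)$ with $t\le\frac12$, the control $1$ is strictly better than the control $0$, because $20e^{-1}(1-\cos\frac12)>\frac12$. So the conclusion of Theorem 3.1 fails for every $a\in[-1,1]$.

If the jumps are removed, (H1)–(H3) all hold. The same symmetry argument then shows that the conclusion fails at $a=0$. Thus the exceptional null set can be nonempty.

## Appendix

We record the standard estimates used above. The process $Z^{h,y}$ is defined as in Section 4, here for an arbitrary control and $0\le h\le1$.

**Lemma A.1.** *Assume (H1) and (H2). Let $\rho$ be a stopping time, $p\ge2$ and $s\le T$. Write $\|\varphi\|$ for $(\mathbb E_\rho\sup_t|\varphi_t|^p)^{1/p}$, the supremum being over $\rho\le t\le(\rho+s)\wedge(T-h)$. Then $Z^{h,y}$ has a version that is $C^1$ in $y$. For $\mathcal F_\rho$-measurable $y,y'$, with $C$ independent of the control,*

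$$\|X-X_\rho\|+\|Y_{\rho,\cdot}-I\|+\|\partial_yZ^{h,y}-I\|\le Cs^{1/p}, \tag{A.1}$$

$$\|Z^{h,y}-X-Y_{\rho,\cdot}\,y\|\le Cs^{1/p}(h+|y|^2), \tag{A.2}$$

$$\|\partial_yZ^{h,y}-\partial_yZ^{h,y'}\|\le Cs^{1/p}|y-y'|. \tag{A.3}$$

*The variables $\sup_t|Y_t|$ and $\sup_t|Y_t^{-1}|$ have moments of all orders. For two controls on one basis,*

$$|J(u)-J(u')|^2+\mathbb E\sup_t|X_t-X'_t|^2\le C\,\mathbb E\int_0^T|u_t-u'_t|^2dt. \tag{A.4}$$

**Proof.** Since $\ell\in L^p(\nu)$ for all $p\ge2$, the Burkholder and Kunita inequalities [19] apply in every $L^p$. With Gronwall's lemma they give (A.1), (A.4) and the bounds
$$\|Z^{h,y}-X\|\le C(h+|y|),\qquad \|Z^{h,y}-Z^{h,y'}\|\le C|y-y'|,$$
where $\partial_yZ$ denotes for now the solution of the linearized equation.

The processes in (A.2) and (A.3) solve linear equations with bounded coefficients and zero initial value. Their forcing terms are bounded by $C(h+|Z^{h,y}-X|^2)$ and $C|Z^{h,y}-Z^{h,y'}||\partial_yZ^{h,y'}|$ respectively, with a factor $\ell(e)$ in the jump part. This gives both estimates. Kolmogorov's criterion then gives versions of $Z$ and $\partial_yZ$ that are continuous in $y$. The second order remainder estimate between $Z^{h,y}$ and $Z^{h,y'}$, proved as (A.2), identifies $\partial_yZ$ as the derivative.

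Finally, $Y^{-1}$ solves a linear equation with bounded drift and diffusion coefficients. Its jump coefficient $(I+r_x)^{-1}-I$ is bounded by $C\ell(e)$, by (H2). ∎

**Lemma A.2** (Komlós [20]). *Every sequence of random variables bounded in $L^1$ has a subsequence with the following property: the Cesàro means of each of its further subsequences converge almost surely to one and the same integrable random variable.*
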